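\documentclass[preprint,12pt,authoryear]{elsarticle}
\usepackage{amsmath,amssymb}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newenvironment{proof}{{\it Proof:}}{\hfill$\blacksquare$\par}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\iu}{\mathrm{i}}

\begin{document}
\begin{frontmatter}

\title{D-optimal Bearing Sequences for Maneuvering Target Tracking with Totally Nonnegative Gaussian Process Kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper determines which bearings a single observer should collect to track an unknown maneuvering target modeled by a Gaussian process. The target's coordinates are independent and share a totally nonnegative kernel, such as a squared exponential, half-integer Mat\'ern or integrated white noise kernel. For noise-free bearings in pseudo linear form, we prove that the determinant of the posterior covariance of the track is minimized, over all sequences of directions, by running cyclically through an orthonormal basis. This holds in every dimension, for every window length and for arbitrary sampling instants. For the squared exponential kernel there is no other minimizer, up to signs. The proof rests on a new sharp determinantal inequality for Hadamard products with totally nonnegative matrices. In 2D we also solve the problem when the bearings are confined to an arbitrary closed set. For uniformly sampled stationary targets with a decreasing spectrum and additive cross-range noise of any level, the cyclic sequence minimizes the long-window mean square error of the track in 2D, and is within a factor of three of the minimum in 3D.
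\end{abstract}

\end{frontmatter}

\section{Introduction}

An autonomous underwater vehicle (AUV) with a passive sensor measures the direction of a target but not its range. Range has to be inferred from the way successive directions differ, so the accuracy of the track depends on how the vehicle moves. Choosing this motion is a central design problem of bearing-only tracking.

For a static target the best geometry is known exactly. The determinant of the Fisher information matrix is largest when the weighted bearings form a tight frame, provided that the weights allow one \citep{bishop,zhao13}. For targets with a finite-dimensional motion model, maneuvers have been designed by optimal control and geometric arguments \citep{passerieux,oshman,he,li}, and recently by numerical optimization of the posterior Cram\'er--Rao bound and by reinforcement learning \citep{scia,ristic}. The related theory of sensor scheduling gives relaxations and periodic schedules for a finite set of sensors \citep{leny,zhao14}.

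\citet{fu} dispense with a parametric motion model. Their GP-based Bearing-only Tracking (GBT) framework places a Gaussian process (GP) prior on the target's path and conditions it on a window of pseudo linear bearing measurements. They then ask which bearings are most informative. To answer, they bound the posterior covariance in terms of the condition number of
\begin{equation}\label{eq:P}
P=\sum_{i=1}^N\big(I-\lambda_i\lambda_i^\top\big),
\end{equation}
where $\lambda_1,\dots,\lambda_N$ are the bearings in the window. Minimizing this bound leads to $m$ equally spaced bearings on a circle in 2D, or on a cone in 3D, with $m$ left to the user. However, $P$ does not depend on the order of the bearings, and for a moving target the order matters. Which sequence minimizes the posterior uncertainty itself? This is a nonconvex problem on a product of $N$ spheres, in which the kernel couples every pair of samples.

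We solve it for the determinant criterion (D-optimality), for targets whose coordinates are independent and share a totally nonnegative kernel. The contributions are as follows.

1) For noise-free bearings, cycling through $d$ mutually orthogonal directions in $\R^d$ minimizes the determinant of the GP posterior covariance of the track (Theorem \ref{th:main}). The same sequence is optimal for all such kernels, window lengths and sampling instants. For the squared exponential (SE) kernel it is the only minimizer up to signs. It corresponds to $m=4$ in 2D and to $m=3$ in 3D. The latter lies outside the range $m>d$ used in GBT. We also bound the difference between the GP posterior volume and that of the exact bearing likelihood under feedback (Theorem \ref{th:exact}).

2) The result follows from a matrix inequality which, to our knowledge, is new (Theorem \ref{th:ineq}). If $X$ is totally nonnegative and $\Lambda$ is a correlation matrix of rank at most $d$, then $\det(X\circ\Lambda)$ is at most the product of the principal minors of $X$ on the residue classes modulo $d$. When $\Lambda$ is the Gram matrix of coordinate vectors, this follows from known sorting inequalities for minors \citep{fallat,skandera,lam}. For $d=2$ it can be derived from the Temperley--Lieb immanants of \citet{rhoades}. The main work is to treat arbitrary directions for $d\ge3$. Our induction step is inspired by the majorization argument of \citet{ruozzi} for graph covers, with singular values taking the place of log-supermodularity.

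3) We treat noise and motion constraints. For uniformly sampled stationary targets with a decreasing spectrum and additive cross-range noise, the cyclic sequence minimizes the long-window mean square error in 2D and is within a factor of three in 3D (Theorem \ref{th:noise}). In 2D, if the noise-free bearings are confined to a closed set, it is D-optimal to alternate between the two admissible directions closest to perpendicular. In every dimension we give kernel-independent guarantees under limited turning and pointing errors (Theorem \ref{th:con}).

Section 2 states the problem. Section 3 gives the optimal bearings, and Section 4 considers constrained motion. Section 5 compares the optimum with circular sequences in closed form, and Section 6 concludes. The longer proofs are in the appendices.

{\it Notations:} $[N]=\{1,\dots,N\}$, and $I_s=\{i\in[N]: i\equiv s \pmod d\}$ for $s\in[d]$. $X[J,L]$ is the submatrix with rows $J$ and columns $L$, and $X[J]=X[J,J]$. An empty determinant equals one. The symbols $\circ$ and $\otimes$ denote the Hadamard (entrywise) and Kronecker products, $X^*$ is the conjugate transpose, $\iu^2=-1$, and $x_+=\max(x,0)$. A matrix is {\it totally nonnegative} (TN) if all its minors are nonnegative, and {\it totally positive} (TP) if they are all positive.

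\section{Problem Statement}

\subsection{System Models}

The target and the AUV have positions $P_T(t)$ and $P_A(t)$ in $\R^d$, $d\ge2$. The window consists of arbitrary instants $t_1<\dots<t_N$. Our lower bounds use no property of the vehicle, so they hold for any dynamics and input limits. The target model is that of \citet{fu}.

\begin{assumption}\label{as:gp}
$P_T\sim\mathcal{GP}(0,k(t,t')I)$, and $K=[k(t_i,t_j)]_{i,j\in[N]}$ is positive definite.
\end{assumption}

\begin{assumption}\label{as:tn}
The matrix $K$ is TN.
\end{assumption}

Assumption \ref{as:tn} holds at all increasing sampling instants in the following cases \citep{karlin}. The SE kernel $\exp(-(t-t')^2/2l^2)$ gives a TP matrix for every $l>0$. The kernel $e^{-a(t-u)}1_{t\ge u}$ of an integrator or first-order lag is TN, and total nonnegativity is preserved when kernels are composed. Hence white noise passed through any cascade of integrators and first-order lags has a TN covariance, whether the cascade is stationary or starts from a known state before $t_1$. This covers the Mat\'ern kernels of smoothness $1/2,3/2,5/2,\dots$ and, with a known initial state, the nearly constant velocity, nearly constant acceleration and Singer models.

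\subsection{Bearing Measurement Model}

The bearing $\lambda_i$ and the range $r_i>0$ are defined by
\begin{equation}\label{eq:polar}
P_T(t_i)=P_A(t_i)+r_i\lambda_i,\qquad \|\lambda_i\|=1 .
\end{equation}
Let the columns of $\bar\lambda_i\in\R^{d\times(d-1)}$ be an orthonormal basis of $\lambda_i^\perp$. The AUV knows $y_i=\bar\lambda_i^\top P_A(t_i)$, which satisfies the pseudo linear equation
\begin{equation}\label{eq:pl}
y_i=\bar\lambda_i^\top P_T(t_i).
\end{equation}
As in GBT, the {\it GP posterior} is the prior conditioned on (\ref{eq:pl}), with the bearings and the AUV positions treated as given. Section 3.3 compares it with the exact posterior.

\subsection{Objectives}

Once the bearings are known, the unknown part of the sampled track is $r=(r_1,\dots,r_N)$. Let $\Sigma=\Sigma(\lambda_1,\dots,\lambda_N)$ be its GP posterior covariance. The volume of the confidence ellipsoid of the track is proportional to $\sqrt{\det\Sigma}$. We consider two problems.

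1) (Optimal bearings) Minimize $\det\Sigma$ over all unit vectors $\lambda_1,\dots,\lambda_N$.

2) (Constrained bearings) Find or approximate the minimum when the vehicle cannot realize every sequence.

\section{Optimal Bearings for Learning-based Target Tracking}

\subsection{GP Posterior of the Track}

Let $\Lambda=[\lambda_i^\top\lambda_j]$ be the Gram matrix of the bearings. Let $V\in\R^{dN\times N}$ be block diagonal with blocks $\lambda_1,\dots,\lambda_N$. Then $V^\top V=I$ and $V^\top(X\otimes I)V=X\circ\Lambda$ for every $N\times N$ matrix $X$.

\begin{lemma}\label{le:cov}
Under Assumption \ref{as:gp}, $\Sigma=(K^{-1}\circ\Lambda)^{-1}$. If the target positions at finitely many prediction instants are appended to $r$, the determinant of the posterior covariance is multiplied by a factor that does not depend on the bearings.
\end{lemma}
\begin{proof}
The stacked positions $\boldsymbol P_T$ have precision matrix $K^{-1}\otimes I$. The map $\boldsymbol P_T\mapsto(y,V^\top\boldsymbol P_T)$ is orthogonal, and $r$ differs from $V^\top\boldsymbol P_T$ by a known vector. The conditional precision of $r$ given $y$ is therefore the diagonal block $V^\top(K^{-1}\otimes I)V$. Since $(y,r)$ is equivalent to $\boldsymbol P_T$, the additional factor is the determinant of the covariance of the appended positions given $\boldsymbol P_T$.
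\end{proof}

Thus a minimizer of $\det\Sigma$ also minimizes the joint uncertainty volume of the window and the prediction horizon.

\subsection{Sharp Bound on the Tracking Uncertainty}

Call a sequence {\it cyclic orthogonal} if there is an orthonormal basis $e_1,\dots,e_d$ such that $\lambda_i=\pm e_s$ for all $i\in I_s$ and $s\in[d]$. The signs affect none of the GP criteria in this paper. With all signs positive, the Gram matrix is $\Lambda^\star=[1_{i\equiv j\ (\mathrm{mod}\ d)}]$.

\begin{theorem}\label{th:main}
Under Assumptions \ref{as:gp} and \ref{as:tn}, all unit vectors $\lambda_1,\dots,\lambda_N\in\R^d$ satisfy
\begin{equation}\label{eq:main}
\det\Sigma(\lambda_1,\dots,\lambda_N)\ \ge\ D^\star:=\prod_{s=1}^d\frac{\det K}{\det K[\,[N]\setminus I_s\,]}.
\end{equation}
Every cyclic orthogonal sequence attains equality. If $K$ is TP, no other sequence does.
\end{theorem}

Theorem \ref{th:main} is a consequence of the following inequality.

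\begin{theorem}\label{th:ineq}
Let $X\in\R^{N\times N}$ be TN, not necessarily symmetric, and let $u_i,v_i\in\C^d$ for $i\in[N]$. Then
\begin{equation}\label{eq:ineq}
\Big|\det\big[X_{ij}\,u_i^\top v_j\big]_{i,j\in[N]}\Big|\ \le\ \prod_{i=1}^N\|u_i\|\,\|v_i\|\ \prod_{s=1}^d\det X[I_s].
\end{equation}
\end{theorem}
\begin{proof}
See Appendix A for both theorems.
\end{proof}

For positive definite $X$, the inequalities of Oppenheim and Hadamard give $\det X\le\det(X\circ\Lambda)\le\prod_iX_{ii}$. The two ends are attained at rank one and at $\Lambda=I$. When $X$ is also TN, Theorem \ref{th:ineq} gives the exact maximum under every rank constraint in between.

\begin{remark}
Every block of consecutive terms of a cyclic orthogonal sequence is again cyclic orthogonal. One sequence is therefore optimal for all sliding windows at once, and it stays optimal when hyperparameters are retuned within the TN class. Since the instants are arbitrary, missed detections are handled by advancing to the next basis vector only after a detection. Since (\ref{eq:main}) holds for every realized sequence, choosing the bearings by feedback cannot improve on it.
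\end{remark}

\subsection{Extension to the Exact Bearing Likelihood}

Real bearings depend on the target, so the exact posterior is not Gaussian. Call a policy {\it causal} if each $P_A(t_i)$ is a measurable function of $\lambda_1,\dots,\lambda_{i-1}$ and of a random seed independent of the target. Let $f$ be the density of $r$ given the bearings and the seed. Define its {\it effective volume} by $\mathcal V=1/\max f$. Any set of posterior probability $1-\delta$ has volume at least $(1-\delta)\mathcal V$.

\begin{theorem}\label{th:exact}
Under Assumption \ref{as:gp} and any causal policy, $f$ has a unique maximizer $\hat r\in(0,\infty)^N$, and
\begin{equation}\label{eq:exact}
\prod_{i=1}^N\Big(1-\frac{\Sigma_{ii}}{\hat r_i^2}\Big)_+^{d-1}\ \le\ \frac{\mathcal V}{\sqrt{(2\pi)^N\det\Sigma}}\ \le\ 1 .
\end{equation}
In particular, if Assumption \ref{as:tn} holds and $\Sigma_{ii}\le\epsilon^2\hat r_i^2$ for all $i$ and some $\epsilon\in(0,1)$, then $\mathcal V^{1/N}\ge(1-\epsilon^2)^{d-1}\sqrt{2\pi}\,(D^\star)^{1/(2N)}$.
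\end{theorem}
\begin{proof}
See Appendix B.
\end{proof}

So the nonlinearity can improve on (\ref{eq:main}) only by a per-sample factor of second order in the relative range error. Conversely, suppose that the AUV can be placed at $P_A(t_i)=-\varrho e_s$ for $i\in I_s$. Its bearings tend to a cyclic orthogonal sequence as $\varrho\to\infty$, and (\ref{eq:exact}) gives $\limsup\mathcal V\le\sqrt{(2\pi)^ND^\star}$.

\subsection{Extension to Noisy Measurements}

Now replace (\ref{eq:pl}) by
\begin{equation}\label{eq:noisy}
y_i=\bar\lambda_i^\top P_T(t_i)+\sigma n_i ,
\end{equation}
where $\sigma\ge0$ and the $n_i$ are standard Gaussian vectors, independent of each other and of the target. This is the linearized model of angular noise at a constant range. Let $\boldsymbol\Sigma_\sigma$ be the GP posterior covariance of $\boldsymbol P_T$, and let $\mathcal E_N=\tr\boldsymbol\Sigma_\sigma/N$ be the mean square error over the window. Write $\mathcal E_N^{\rm cyc}$ for its value at a cyclic orthogonal sequence and $\mathcal E_N^{\min}$ for its minimum over all sequences.

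\begin{assumption}\label{as:st}
The instants are $t_i=iT$, and $k(t_i,t_j)=k_{i-j}$ with $\sum_j|k_j|<\infty$. The spectrum $S(\xi)=\sum_jk_je^{-\iu j\xi}$ is positive and nonincreasing on $[0,\pi]$.
\end{assumption}

The SE kernel satisfies this, because a periodized Gaussian decreases on $[0,\pi]$. So do the Mat\'ern kernels of every smoothness, which are scale mixtures of SE kernels.

\begin{theorem}\label{th:noise}
Consider (\ref{eq:noisy}) under Assumption \ref{as:gp}. Limits are taken as $N\to\infty$ through multiples of $d$.

(a) If $\sigma>0$ and $K+\sigma^2I$ is TN, cyclic orthogonal sequences minimize $\det\boldsymbol\Sigma_\sigma$. For a given TP matrix $K$, this covers all sufficiently small $\sigma$.

(b) If $d=2$ and Assumption \ref{as:st} holds, then for every $\sigma\ge0$, with $\tilde S(\xi)=S(\xi+\pi)$,
\begin{equation}\label{eq:mse}
\lim\mathcal E_N^{\min}=\lim\mathcal E_N^{\rm cyc}=\frac2\pi\int_0^\pi\frac{S\tilde S+\sigma^2(S+\tilde S)}{S+\tilde S+2\sigma^2}\,d\xi .
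\end{equation}

(c) If Assumption \ref{as:st} holds, then $\lim\mathcal E_N^{\rm cyc}\le d\,\liminf\mathcal E_N^{\min}$ for every $d\ge2$ and $\sigma\ge0$.
\end{theorem}
\begin{proof}
See Appendix C.
\end{proof}

\section{Trajectory Design under Motion Constraints}

\subsection{Optimal Desired Bearings}

In suitable coordinates, the desired bearings of GBT are
\begin{equation}\label{eq:circ}
\lambda_i=\begin{cases}(\cos\omega i,\ \sin\omega i)^\top,&d=2,\\[1mm]
\tfrac1{\sqrt3}\,(\sqrt2\cos\omega i,\ \sqrt2\sin\omega i,\ 1)^\top,&d=3,\end{cases}
\qquad\omega=\frac{2\pi}m .
\end{equation}
Their inner products are $\cos\omega(i-j)$ and $\frac13+\frac23\cos\omega(i-j)$, respectively. For $N\ge2$ and an integer $m\ge3$, the sequence is thus cyclic orthogonal exactly when $m=4$ in 2D or $m=3$ in 3D. By Theorem \ref{th:main}, these choices are D-optimal among all bearing sequences. For the SE kernel every other $m$ is strictly worse.

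\subsection{Restricted Bearings and Pointing Errors}

A vehicle may be unable to reach all sides of the target, to turn the line of sight through a right angle in one period, or to point exactly. Define the {\it efficiency} of a sequence as $\eta=D^\star/\det\Sigma$. Theorem \ref{th:main} states that $\eta\le1$.

\begin{theorem}\label{th:con}
Let Assumptions \ref{as:gp} and \ref{as:tn} hold.

(a) Let $d=2$, let $\mathcal A$ be a nonempty closed set of unit vectors, and let $w_1,w_2\in\mathcal A$ maximize $|\det[w_1,w_2]|$. Then $w_1,w_2,w_1,w_2,\dots$ minimizes $\det\Sigma$ over $\mathcal A^N$.

(b) Let $w_1,\dots,w_d\in\R^d$ be unit vectors with Gram matrix $G$. The periodic sequence with $\lambda_i=w_s$ for $i\in I_s$ has $\eta\ge(\det G)^{\lceil N/d\rceil}$.

(c) Let $\lambda_1^\star,\dots,\lambda_N^\star$ be cyclic orthogonal. Every sequence satisfies
\begin{equation}\label{eq:point}
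\eta\ \ge\ 1-6\sum_{i=1}^N\big(1-\langle\lambda_i^\star,\lambda_i\rangle^2\big)\ \ge\ 1-12\sum_{i=1}^N\big(1-\langle\lambda_i^\star,\lambda_i\rangle\big).
\end{equation}
\end{theorem}
\begin{proof}
See Appendix D.
\end{proof}

\begin{remark}
Suppose that consecutive bearings may differ by at most an angle $\phi\in(0,\pi/2]$. Take $d$ vectors with all pairwise angles equal to $\phi$ in part (b). When $d$ divides $N$, the per-sample loss relative to the unconstrained optimum satisfies
\begin{equation}\label{eq:turn}
\eta^{-1/N}\le\big[(1-\cos\phi)^{d-1}(1+(d-1)\cos\phi)\big]^{-1/d},
\end{equation}
whatever the TN kernel and the sampling instants.
\end{remark}

\begin{remark}
The planner of GBT maximizes the expectation of a sum of similarities $\langle\lambda_i^\star,\lambda_i\rangle$. With a cyclic orthogonal reference, (\ref{eq:point}) turns the expected similarity over the window into a lower bound on $\mathbb E\eta$. The constant does not depend on the condition number of $K$.
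\end{remark}

\section{Analytical Validation}

In this section the bearings are noise-free, $t_i=iT$, and the kernel is SE with length scale $l$.

\subsection{Effect of the Order of the Bearings}

Let $d=2$, $N=4$ and $q=e^{-T^2/l^2}$. The sequences $(e_1,e_2,e_1,e_2)$, $(e_1,e_2,e_2,e_1)$ and $(e_1,e_1,e_2,e_2)$ all have $P=2I$ in (\ref{eq:P}). By Lemma \ref{le:cov} and Jacobi's identity for complementary minors, their efficiencies are
\[
1,\qquad\frac{(1-q)(1-q^9)}{(1-q^4)^2},\qquad\frac{(1-q)^2}{(1-q^4)^2}.
\]
These tend to $1$, $9/16$ and $1/16$ as $T/l\to0$. On the other hand, the optimal sequence has ${\rm cond}(P)>1$ whenever $d$ does not divide $N$. Hence ${\rm cond}(P)=1$ is neither sufficient nor necessary for D-optimality.

\subsection{Comparison with Circular Sequences}

\begin{proposition}\label{pr:circ}
Let $d\in\{2,3\}$, $l\ge T$ and $m\ge3$. For the sequence (\ref{eq:circ}), the per-sample loss $\rho_m=\lim\eta^{-1/N}$ exists as $N\to\infty$ through multiples of $md$, and
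\[
\Big|\log\rho_m-\frac{l^2}{2T^2}\,\Delta\Big|\le\log(3d).
\]
Here $\Delta=(\pi/2-\omega)^2$ if $d=2$, and $\Delta=x^2-x^3/(4\pi)$ with $x=2\pi/3-\omega$ if $d=3$.
\end{proposition}
\begin{proof}
See Appendix E.
\end{proof}

Table \ref{tab} evaluates this for the periods used in the simulations of \citet{fu}. It also gives (\ref{eq:turn}) for the $d$-periodic sequence with the same angle between consecutive bearings. That sequence turns the line of sight no faster, although it needs larger accelerations. The comparison concerns exact data, without noise or regularization.

\begin{table}[h]
\centering
\caption{Per-sample loss relative to the optimum, for $l\ge T$.}\label{tab}
\begin{tabular}{c|c|c}
\hline
&Circular sequence (\ref{eq:circ})&$d$-periodic, same step angle\\ \hline
2D, $m=10$&at least $\frac16\exp(0.44\,l^2/T^2)$&at most $1.71$\\ \hline
3D, $m=4$&at least $\frac19\exp(0.13\,l^2/T^2)$&at most $1.11$\\ \hline
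\end{tabular}
\end{table}

\section{Conclusions and Future Work}

For a GP target with independent coordinates and a common TN kernel, cyclic orthogonal bearings minimize the posterior volume of the track from noise-free pseudo linear measurements. This holds in every dimension and for every window. In 2D the optimum is also known for any closed set of admissible bearings. Under Assumption \ref{as:st}, the 2D cyclic sequence minimizes the long-window mean square error at every noise level.

These criteria concern the whole window, and no optimality is claimed for the error at a single instant. Three problems remain open: removing the factor three in Theorem \ref{th:noise}(c) for $d=3$, finding the exact optimum under turning-rate or force limits, and treating coregionalization models whose latent kernels differ.

\appendix

\section{Proofs of Theorems 1 and 2}

Expanding the determinant of a sum row by row and applying the triangle inequality loses too much for (\ref{eq:ineq}). The next lemma needs control of only one term of each degree.

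\begin{lemma}\label{le:key}
Let $1\le p\le N$, $A,B\in\C^{p\times N}$ and $R\in\C^{(N-p)\times N}$. Let $\gamma\ge0$ and $\alpha_j,\beta_j\ge0$ for $j\in[p]$. Suppose that for each $c\in\{0,\dots,p\}$ there is a set $L_c\subseteq[p]$ of size $c$ such that
\begin{equation}\label{eq:hyp}
\left|\det\begin{bmatrix}W_0A\\W_1B\\R\end{bmatrix}\right|\le\gamma\prod_{j\notin L_c}\alpha_j\prod_{j\in L_c}\beta_j
\end{equation}
whenever $W_0\in\C^{(p-c)\times p}$ and $W_1\in\C^{c\times p}$ each have orthonormal rows. Then
\begin{equation}\label{eq:concl}
\left|\det\begin{bmatrix}A+B\\R\end{bmatrix}\right|\le\gamma\prod_{j=1}^p(\alpha_j+\beta_j).
\end{equation}
\end{lemma}
\begin{proof}
We may assume that the left side of (\ref{eq:concl}) is nonzero. Choose a unitary matrix $[E,E']$ such that the $p$ columns of $E$ span $\ker R$. For every $H\in\C^{p\times N}$,
\[
\left|\det\begin{bmatrix}H\\R\end{bmatrix}\right|=|\det(RE')|\,|\det(HE)| .
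\]
The matrices $(AE)^*AE$ and $(BE)^*BE$ are positive semidefinite, and their sum is positive definite because $(A+B)E$ is invertible. They can therefore be diagonalized by one congruence. This gives an invertible $Z$, unitary $U_0,U_1$ and numbers $f_j,g_j\ge0$ with $f_j+g_j>0$ such that
\[
AE=U_0\diag(f_j)Z,\qquad BE=U_1\diag(g_j)Z .
\]
Put $\kappa=|\det(RE')\det Z|>0$. Column $j$ of $(A+B)EZ^{-1}$ has norm at most $f_j+g_j$. By Hadamard's inequality, the left side of (\ref{eq:concl}) is at most $\kappa\prod_j(f_j+g_j)$.

For $L\subseteq[p]$, let $W_0$ consist of the rows $j\notin L$ of $U_0^*$, and $W_1$ of the rows $j\in L$ of $U_1^*$. The left side of (\ref{eq:hyp}) then equals $\kappa\prod_{j\notin L}f_j\prod_{j\in L}g_j$. Multiply (\ref{eq:hyp}) by $z^{|L|}$ and maximize over $L$ to get
\begin{equation}\label{eq:trop}
\kappa\prod_j\max(f_j,zg_j)\le\gamma\prod_j\max(\alpha_j,z\beta_j)\qquad\text{for all }z>0 .
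\end{equation}
The left side is positive, so all factors on the right are positive. For $a,b\ge0$ with $a+b>0$,
\[
\int_0^\infty\frac{\log\max(a,zb)}{(1+z)^2}\,dz=\log(a+b).
\]
Indeed, for $a,b>0$ integration by parts gives $\log a+\int_{a/b}^\infty\frac{dz}{z(1+z)}$. The case $b=0$ is immediate, and the case $a=0$ follows from the substitution $z\mapsto1/z$. Take logarithms in (\ref{eq:trop}) and integrate against the probability density $(1+z)^{-2}$. The result is $\kappa\prod_j(f_j+g_j)\le\gamma\prod_j(\alpha_j+\beta_j)$.
\end{proof}

\underline{\it Proof of Theorem \ref{th:ineq}}. We use two classical theorems of Whitney and Loewner; see \citet{fomin}. First, TP matrices are dense in the TN matrices. Second, every invertible TN matrix is a product of positive diagonal matrices and matrices $I+xE_{ii'}$, where $x\ge0$, $i'=i\pm1$ and $E_{ii'}$ is a matrix unit. The diagonal factors can be moved to the right by rescaling the parameters $x$. It therefore suffices to treat matrices obtained from a positive diagonal matrix by repeatedly adding a nonnegative multiple of a row to an adjacent row. Each such operation preserves total nonnegativity.

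We prove a statement with repeated indices by induction on the number of operations. For all nondecreasing sequences $a,b\in[N]^N$ and all unit vectors $u_j,v_n\in\C^d$, the claim is that
\begin{equation}\label{eq:ind}
\Big|\det\big[X_{a_jb_n}u_j^\top v_n\big]_{j,n\in[N]}\Big|\le F_X(a,b):=\prod_{s=1}^d\det\big[X_{a_jb_n}\big]_{j,n\in I_s}.
\end{equation}
Each factor of $F_X$ is a minor of $X$ or has a repeated row or column, so it is nonnegative. Taking $a_j=b_j=j$ and rescaling the vectors gives (\ref{eq:ineq}).

{\it Diagonal matrices.} If $a\ne b$, some value occurs more often in $a$ than in $b$. The corresponding rows are supported on fewer columns than their number, so the determinant vanishes. If $a=b$, the matrix is block diagonal. A value $i$ that occurs $p_i$ times gives a block $X_{ii}[u_j^\top v_n]$ of size $p_i$, which is singular if $p_i>d$. Suppose that all $p_i\le d$. The Cauchy--Binet formula and the Cauchy--Schwarz and Hadamard inequalities give $|\det[u_j^\top v_n]|\le1$ for each block. So the left side of (\ref{eq:ind}) is at most $\prod_iX_{ii}^{p_i}$. This equals $F_X(a,a)$, because each run of equal values of $a$ meets each class $I_s$ at most once.

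{\it Induction step.} Assume (\ref{eq:ind}) for $X$, and let $X'=(I+xE_{ii'})X$ with $x>0$. Fix $a$, $b$ and the unit vectors. The set $J=\{j:a_j=i\}$ is an interval; let $p$ be its size. If $p=0$, neither side changes. Otherwise put
\[
Y_h=[X_{hb_1}v_1,\dots,X_{hb_N}v_N]\in\C^{d\times N}\qquad(h\in[N]),
\]
and let $U\in\C^{p\times d}$ have rows $u_j^\top$, $j\in J$. In the matrix of (\ref{eq:ind}) for $X'$, the rows in $J$ form $U(Y_i+xY_{i'})$. The other rows form a matrix $R$ that is the same as for $X$.

If the rows of $U$ are dependent, the determinant is zero. Otherwise $p\le d$, and Gram--Schmidt orthonormalization of these unit rows does not decrease the modulus of the determinant. We may thus assume that $U$ has orthonormal rows. Set $A=UY_i$ and $B=xUY_{i'}$.

Since $p\le d$, the elements of $J$ lie in different classes $I_s$. For $j\in J$, let $\alpha_j$ be the factor of $F_X(a,b)$ belonging to the class of $j$. Let $\beta_j$ be $x$ times that factor with $a_j$ replaced by $i'$. The sequence stays nondecreasing within the class, because no other member of the class has the value $i$. Hence $\beta_j\ge0$. Let $\gamma$ be the product of the factors of the classes that miss $J$. Linearity in one row of each factor gives
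\begin{equation}\label{eq:F}
F_{X'}(a,b)=\gamma\prod_{j\in J}(\alpha_j+\beta_j).
\end{equation}

For $0\le c\le p$, let $L_c$ be the last $c$ elements of $J$ if $i'=i+1$, and the first $c$ elements if $i'=i-1$. Let $a^{(c)}$ equal $i'$ on $L_c$ and agree with $a$ elsewhere. This sequence is nondecreasing. If $W_0$ and $W_1$ have orthonormal rows, then the rows of $W_0U$ and $W_1U$ are unit vectors. Assign them to the indices in $J\setminus L_c$ and $L_c$, respectively. Up to the order of its rows and a factor $x$ in $c$ of them, the matrix in (\ref{eq:hyp}) is then the matrix of (\ref{eq:ind}) for $X$, $a^{(c)}$ and $b$. By the induction hypothesis, its determinant has modulus at most
\[
x^cF_X(a^{(c)},b)=\gamma\prod_{j\in J\setminus L_c}\alpha_j\prod_{j\in L_c}\beta_j .
\]
Lemma \ref{le:key} and (\ref{eq:F}) now give (\ref{eq:ind}) for $X'$. \hfill$\blacksquare$

\medskip
\underline{\it Proof of Theorem \ref{th:main}}. Let $Q=[(-1)^{i+j}(K^{-1})_{ij}]$. Jacobi's identity gives
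\[
\det Q[J,L]=\det K[\,[N]\setminus L,\,[N]\setminus J\,]/\det K .
\]
So $Q$ is TN, and it is TP if $K$ is. Conjugation by a diagonal sign matrix does not change a determinant. Lemma \ref{le:cov} and Theorem \ref{th:ineq} therefore yield
\begin{equation}\label{eq:Q}
\frac1{\det\Sigma}=\det(Q\circ\Lambda)\le\prod_s\det Q[I_s]=\det(Q\circ\Lambda^\star)=\frac1{D^\star}.
\end{equation}
This proves (\ref{eq:main}) and its attainment.

Suppose that $K$ is TP and that $\Lambda$ gives equality. The polynomial $h(X)=\det(X\circ\Lambda^\star)-\det(X\circ\Lambda)$ is affine in each entry of $X$. The TP matrices form an open set, so Theorem \ref{th:ineq} shows that $h\ge0$ on a box in $\R^{N\times N}$ centered at $Q$. The value $h(Q)=0$ is the average of $h$ over the vertices of the box. Hence $h$ vanishes at all vertices, and so it vanishes identically. The coefficient of $X_{ij}X_{ji}\prod_{n\ne i,j}X_{nn}$ gives $\Lambda_{ij}^2=\Lambda^\star_{ij}$ for $i\ne j$. Thus the sequence is cyclic orthogonal. \hfill$\blacksquare$

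\section{Proof of Theorem 3}

Condition on the seed. For $i=1,\dots,N$ in turn, write $P_T(t_i)$ in the polar coordinates (\ref{eq:polar}). Their center depends only on earlier bearings. By Fubini's theorem, the joint density of ranges and bearings is the prior density of $\boldsymbol P_T$ times $\prod_ir_i^{d-1}$. Consequently
\[
f(r)\propto\exp\big(-\tfrac12r^\top\Sigma^{-1}r+b^\top r\big)\prod_i(r_i)_+^{d-1}
\]
for a vector $b$ determined by the data. On $(0,\infty)^N$ the function $\log f$ is strictly concave, and it tends to $-\infty$ at the boundary and at infinity. It therefore has a unique maximizer $\hat r$. The first-order condition at $\hat r$ gives
\[
\frac{f(\hat r+z)}{f(\hat r)}=e^{-z^\top\Sigma^{-1}z/2}\prod_ig(z_i/\hat r_i)^{d-1},\qquad g(x)=(1+x)_+e^{-x}.
\]
Integrating over $z$ shows that the ratio in (\ref{eq:exact}) equals $\mathbb E\prod_ig(Z_i/\hat r_i)^{d-1}$, where $Z\sim\mathcal N(0,\Sigma)$. We have $(1-x^2)_+\le g(x)\le1$, which proves the upper bound.

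The inequality of \citet{sidak} states that $\mathbb P(|Z_i|\le c_i\text{ for all }i)\ge\prod_i\mathbb P(|Z_i|\le c_i)$ for every centered Gaussian vector. The function $(1-x^2)_+^{d-1}$ is a mixture of indicators of symmetric intervals. Hence the expectation is at least $\prod_i\mathbb E(1-Z_i^2/\hat r_i^2)_+^{d-1}$. Jensen's inequality for the convex function $(1-x)_+^{d-1}$ gives the lower bound in (\ref{eq:exact}). The last assertion follows from Theorem \ref{th:main}. \hfill$\blacksquare$

\section{Proof of Theorem 4}

Put $R=(K+\sigma^2I)^{-1}$, $W=KR$ and $\boldsymbol W=W\otimes I$. For $\sigma>0$,
\begin{equation}\label{eq:prec}
\boldsymbol\Sigma_\sigma^{-1}=K^{-1}\otimes I+\sigma^{-2}(I-VV^\top)=\sigma^{-2}(\boldsymbol W^{-1}-VV^\top).
\end{equation}
Also $I-V^\top\boldsymbol WV=\sigma^2R\circ\Lambda$.

{\it Part (a).} By the matrix determinant lemma, $\det\boldsymbol\Sigma_\sigma^{-1}$ is $\det(R\circ\Lambda)$ times a positive factor independent of the bearings. Apply Theorem \ref{th:main} to $K+\sigma^2I$.

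{\it Reduction to circulants.} The Woodbury identity gives $\boldsymbol\Sigma_\sigma=\sigma^2\boldsymbol W+\boldsymbol WV(R\circ\Lambda)^{-1}V^\top\boldsymbol W$. By Lemma \ref{le:cov}, this also holds at $\sigma=0$. Therefore
\begin{equation}\label{eq:trace}
N\mathcal E_N=d\sigma^2\tr W+\tr\big[(R\circ\Lambda)^{-1}(W^2\circ\Lambda)\big].
\end{equation}
Let $C$ be the circulant matrix with entries $\sum_nk_{i-j+nN}$. Its eigenvalues are $S(\xi_j)$, where $\xi_j=2\pi j/N$. Both $K$ and $C$ have their spectra in $[S(\pi),S(0)]$, and $\|K-C\|_F=o(\sqrt N)$ in the Frobenius norm \citep{gray}. The map $X\mapsto X\circ\Lambda$ preserves upper and lower spectral bounds and does not increase the Frobenius norm. Replacing $K$ by $C$ thus changes both $\mathcal E_N$ and $N^{-1}\log\det(K^{-1}\circ\Lambda)$ by $o(1)$, uniformly in the bearings. From now on we take $K=C$.

{\it Part (b).} Let $\sigma>0$ and $\lambda_i=(\cos\theta_i,\sin\theta_i)^\top$. Put $c=1/(2\sigma^2)$, $A=K^{-1}+cI$ and $U=\diag(e^{2\iu\theta_i})$. In the basis $(1,\mp\iu)^\top/\sqrt2$ of $\C^2$, the matrix (\ref{eq:prec}) becomes
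\[
\begin{bmatrix}A&-cU\\-cU^*&A\end{bmatrix}.
\]
The two diagonal blocks of its inverse are complex conjugates, so
\[
N\mathcal E_N=2\tr(A-c^2UA^{-1}U^*)^{-1}.
\]
Lidskii's theorem states that the eigenvalues of a sum of two Hermitian matrices majorize the sums of their eigenvalues paired in opposite orders \citep[Section III.4]{bhatia}. The eigenvalues of $A$ are $a_j=1/S(\xi_j)+c$. By Assumption \ref{as:st}, the numbers $\tilde a_j=1/\tilde S(\xi_j)+c$ are the same eigenvalues in the opposite order. Moreover $a_j\tilde a_j>c^2$. Convexity of $1/x$ gives
\[
N\mathcal E_N\ge2\sum_j\frac1{a_j-c^2/\tilde a_j}=\sum_j\frac{a_j+\tilde a_j}{a_j\tilde a_j-c^2}=2\sum_j\frac{S\tilde S+\sigma^2(S+\tilde S)}{S+\tilde S+2\sigma^2}(\xi_j).
\]
For a cyclic orthogonal sequence, $U$ is a scalar multiple of $\diag((-1)^i)$. Then $UA^{-1}U^*$ is circulant with eigenvalues $1/\tilde a_j$, and equality holds. Both facts extend to $\sigma=0$ by continuity of (\ref{eq:trace}). Letting $N\to\infty$ proves (\ref{eq:mse}).

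{\it Part (c).} For a frequency $\xi$ and $s\in[d]$, put $S_s=S(\xi+2\pi s/d)$ and $w_s=S_s/(S_s+\sigma^2)$. Let $o$ be an index that minimizes $S_s$.

The last term of (\ref{eq:trace}) equals $\tr[\Pi(KW\otimes I)]$, where $\Pi$ is the orthogonal projection onto the $N$-dimensional range of $(R^{1/2}\otimes I)V$. It is thus at least the sum of the $N$ smallest eigenvalues of $KW\otimes I$. These can be taken at the frequencies in $(\pi-\pi/d,\pi+\pi/d]$, each with multiplicity $d$. This arc contains exactly one point of each coset $\xi+2\pi\mathbb Z/d$. Hence $N\mathcal E_N\ge\sum_j\ell(\xi_j)$, where
\[
\ell=\sigma^2\sum_sw_s+S_ow_o=\sigma^2\sum_{s\ne o}w_s+S_o .
\]
Hadamard multiplication by $\Lambda^\star$ averages the eigenvalues of a circulant over each coset. So $N\mathcal E_N^{\rm cyc}=\sum_ju(\xi_j)$, where
\[
u=\sigma^2\sum_sw_s+\frac{\sum_sw_s^2}{\sum_s(S_s+\sigma^2)^{-1}}\le\sigma^2\sum_sw_s+(S_o+\sigma^2)\sum_sw_s^2 .
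\]
Now $(S_o+\sigma^2)w_o^2=S_ow_o$ and $(S_o+\sigma^2)w_s^2\le S_o+\sigma^2w_s$. It follows that $u\le\ell+(d-1)S_o+\sigma^2\sum_{s\ne o}w_s\le d\ell$. Since $u$ is continuous, its Riemann sums converge, and the claim follows. \hfill$\blacksquare$

\section{Proof of Theorem 5}

By (\ref{eq:Q}), $\eta=\det(Q\circ\Lambda)/\det(Q\circ\Lambda^\star)$, where $Q$ is TN and positive definite.

{\it Part (a).} We use the following theorem of \citet{rhoades}; the identity in it is also Theorem 9 in the arXiv version of \citet{lam}. Place row points $1,\dots,N$ down the left side of a rectangle and column points $1,\dots,N$ down its right side. For each noncrossing perfect matching $\tau$ of these points there is a polynomial ${\rm Imm}_\tau(X)$ that is nonnegative on TN matrices. Given $J,L\subseteq[N]$ of equal size, color the row points in $J$ and the column points outside $L$ black, and all other points white. Then
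\begin{equation}\label{eq:rs}
\det X[J,L]\,\det X[J^c,L^c]=\sum_\tau{\rm Imm}_\tau(X),
\end{equation}
where the sum is over the matchings in which every arc joins opposite colors.

Write $\lambda_j=(\cos\theta_j,\sin\theta_j)^\top$ and $\psi_j=\theta_j-j\pi/2$. Attach $\psi_j$ to both points labeled $j$. The matrix $Q\circ\Lambda$ is the average of $[Q_{jn}e^{\iu(\theta_j-\theta_n)}]$ and its complex conjugate. In the Laplace expansion of the determinant of this sum, the shifts $j\pi/2$ cancel the signs $(-1)^{\sum J+\sum L}$. Thus
\[
\det(Q\circ\Lambda)=2^{-N}\sum_{|J|=|L|}\det Q[J,L]\det Q[J^c,L^c]\,e^{\iu(\sum_{\rm black}\psi-\sum_{\rm white}\psi)} .
\]
Insert (\ref{eq:rs}) and sum over the two colorings of each arc. Every such coloring has $N$ black points, so it has $|J|=|L|$. We obtain
\begin{equation}\label{eq:tl}
\det(Q\circ\Lambda)=\sum_\tau{\rm Imm}_\tau(Q)\prod_{\text{arcs }(j,n)\text{ of }\tau}\cos(\psi_j-\psi_n).
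\end{equation}

Let $\mu=|\det[w_1,w_2]|$. Each arc cuts off an even number of points. An arc with both ends on one side therefore joins labels of opposite parity, and its factor has modulus $|\sin(\theta_j-\theta_n)|\le\mu$. An arc between the two sides joins labels of equal parity, and its factor has modulus at most one. So every admissible sequence satisfies $\det(Q\circ\Lambda)\le\sum_\tau{\rm Imm}_\tau(Q)\mu^{n(\tau)}$, where $n(\tau)$ counts the arcs of the first kind.

For the alternating sequence, we can change the signs of the bearings so that $\theta_{j+2}=\theta_j+\pi$ and $\sin(\theta_2-\theta_1)=\mu$. Then $\psi_j$ depends only on the parity of $j$. The factors of the first kind equal $\mu$ and the others equal one, so the bound is attained.

{\it Part (b).} Let $q_i$ be the columns of $Q^{1/2}$. Then $Q\circ\Lambda$ is the Gram matrix of the vectors $q_i\otimes\lambda_i$. Its determinant is the product, over $s$, of the Gram determinants of the vectors in class $I_s$ after the span of the earlier classes has been projected out. That span lies in $\R^N\otimes{\rm span}(w_1,\dots,w_{s-1})$. Projecting out this larger space can only decrease the Gram matrix in the positive semidefinite order. It leaves $h_s^2Q[I_s]$, where $h_s\le1$ is the distance from $w_s$ to ${\rm span}(w_1,\dots,w_{s-1})$. Hence $\eta\ge\prod_sh_s^{2|I_s|}$. The claim follows from $\prod_sh_s^2=\det G$ and $|I_s|\le\lceil N/d\rceil$.

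{\it Part (c).} Let $\epsilon_i\in[0,\pi/2]$ be the angle between the lines spanned by $\lambda_i$ and $\lambda_i^\star$, and put $\zeta=\sum_i\sin^2\epsilon_i$. The first inequality is trivial if $\zeta=0$ or $\zeta>1/6$. Otherwise $\vartheta:=\sum_i\tan^2\epsilon_i\le6\zeta/5\le1/5$. After sign changes, write $\lambda_i=(\lambda_i^\star+b_i)\cos\epsilon_i$ with $b_i\perp\lambda_i^\star$ and $\|b_i\|=\tan\epsilon_i$. Define the polynomial
\[
g(z)=\det\big[Q_{ij}(\lambda_i^\star+zb_i)^\top(\lambda_j^\star+zb_j)\big]\big/\det(Q\circ\Lambda^\star).
\]
Theorem \ref{th:ineq} gives $|g(z)|\le\prod_i(1+|z|^2\tan^2\epsilon_i)\le e^{\vartheta|z|^2}$ for all $z\in\C$. Since $g(0)=1$, this forces $g'(0)=0$. The maximum principle for $(g(z)-1)/z^2$ on the disk $|z|\le\vartheta^{-1/2}$ gives $|g(1)-1|\le(1+e)\vartheta$. Therefore
\[
\eta=g(1)\prod_i\cos^2\epsilon_i\ge\big(1-\tfrac65(1+e)\zeta\big)(1-\zeta)\ge1-6\zeta .
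\]
The second inequality in (\ref{eq:point}) follows from $1-x^2\le2(1-x)$. \hfill$\blacksquare$

\section{Proof of Proposition 1}

For (\ref{eq:circ}) we have $\Lambda_{jn}=d^{-1}\sum_\nu e^{\iu\nu(j-n)}$, where $\nu$ runs over $\{\pm\omega\}$ in 2D and over $\{0,\pm\omega\}$ in 3D. The circulant reduction of Appendix C gives
\begin{equation}\label{eq:sz}
\frac1N\log\det(K^{-1}\circ\Lambda)\to\frac1{2\pi}\int_{-\pi}^\pi\log\Big(\frac1d\sum_\nu\frac1{S(\xi+\nu)}\Big)d\xi .
\end{equation}
The same formula holds for $\Lambda^\star$ with $\nu\in\{2\pi s/d: s\in[d]\}$.

Put $\beta=l^2/(2T^2)\ge1/2$ and $c=\sqrt{2\pi}\,l/T$. Poisson summation gives $S(\xi)=c\sum_ne^{-\beta(\xi+2\pi n)^2}$, so $1\le S(\xi)e^{\beta\xi^2}/c\le3$ on $[-\pi,\pi]$. The limit in (\ref{eq:sz}) thus lies between $\beta\Phi-\log c-\log(3d)$ and $\beta\Phi-\log c$, where
\[
\Phi=\frac1{2\pi}\int_{-\pi}^\pi\max_\nu\,{\rm dist}(\xi+\nu,2\pi\mathbb Z)^2\,d\xi=\frac1{3\pi}\sum_{s=1}^d\Big[\pi^3-\Big(\pi-\frac{g_s}2\Big)^3\Big]
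\]
and $g_1,\dots,g_d$ are the gaps between the frequencies $\nu$ on the circle. The gaps are $(2\omega,2\pi-2\omega)$ in 2D and $(\omega,\omega,2\pi-2\omega)$ in 3D. For $\Lambda^\star$ they all equal $2\pi/d$. Subtracting the two values of $\Phi$ gives $\Delta$. \hfill$\blacksquare$

\end{document}
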